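# Sharp Cooperation Thresholds for Joint State Sensing and Communication over Symmetric Binary Multiple Access Channels with a One-Sided Echo

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state-dependent multiple access channel (MAC) is studied in which one transmitter senses a target and overhears the other, which has no feedback. The overhearing link is binary symmetric, and its noise is a state known to the receiver. The MAC has binary inputs, is sign-symmetric, and has full rank. Let $\theta$ be the correlation across the overhearing link, and let $1-\alpha$ be the receiver's minimum mean square error for the overheard input. The sum capacity is analyzed near the distortion $D_0$ at which it peaks, for a sensing error that depends generically on both inputs. It equals the no-feedback value if $\theta<\alpha$ and the full-cooperation value if $\theta>\sqrt\alpha$. Between these thresholds, the feedback gain at distortion $D_0-\varepsilon$ is $\varepsilon^{\omega+o(1)}$ with $\omega=\log\alpha/\log(\alpha/\theta)$, although Willems's scheme gains nothing there. A related scheme shows that output feedback increases the sum capacity of the binary erasure MAC with binary states for every positive state probability.

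## I. Introduction

Suppose that two transmitters send data to one receiver, and that their signals also illuminate a radar target. An echo then contains a noisy trace of the other transmitter's signal. This trace can be used to correlate the inputs, which may improve both sensing and communication. We ask how good the echo must be for this to help, and how much it helps.

Kobayashi, Hamad, Kramer and Caire introduced this model in [1]. They gave an inner bound based on Willems's partial decode-forward scheme [2] and an outer bound based on dependence balance [3], [4]. In their example, feedback visibly increases the sum rate only for state probabilities above 0.8. The bounds were improved in [5], [6], and dependence balance was strengthened with auxiliary receivers in [7]. Noiseless overhearing was solved in [8], and sufficient conditions for a cooperation gain appear in [9], [10]. To our knowledge, none of these works finds the exact echo quality at which cooperation starts to help.

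We prove the following for sign-symmetric, full-rank binary MACs with a one-sided binary symmetric echo, near the peak of the sum rate:

- two sharp thresholds for generic sensing errors, with the exact sum capacity-distortion function below the first and above the second;
- the exact exponent of the tradeoff between the thresholds, which varies continuously with the echo quality.

We also give a sufficient condition for a gain with two-sided echoes that are determined by the inputs, the output and the state. It holds in the example of [1] for every positive state probability.

In our schemes no transmitter decodes anything. Each one slightly biases its input by long parities of its past observations. Correlating inputs without decoding goes back to Ozarow [11]; see also [12], [13]. Weighing a first-order gain from correlation against a second-order cost is the mechanism of [9], and amplifying a small advantage over blocks resembles Maurer's advantage distillation [14]. The converse rests on a Markov chain that moves back and forth inside the echo channel.

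Section II gives the model and the results. Sections III and IV contain the converse and the coding schemes, and Section V treats two examples. The appendices prove the lemmas and combine the bounds.

## II. System Model and Main Results

All alphabets are finite and logarithms are natural. We write $\mathsf D(\cdot\|\cdot)$ for relative entropy, and $\mathsf D(A|F\,\|\,p)$ for the average of $\mathsf D(P_{A|F=f}\|p)$ over $f$. Here $p$ may be a channel whose input is part of $F$. The symbol $N_s$ denotes a fresh independent random sign with mean $s$, and $\mathsf B_s$ is the channel $x\mapsto xN_s$. Sequences are multiplied entry by entry.

We use the operational definitions of [1]. The channel is memoryless with i.i.d. states, and the decoder knows the states. Encoder $k$ maps its message $M_k$ and its past echoes to $X_{ki}$, and estimates its state sequence at the end of the block. The average error probability must vanish, and distortion is measured in expectation.

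### A. One-sided echo

Let $X=(X_1,X_2)\in\{\pm1\}^2$. The receiver observes $Y\sim W(\cdot|X)$, where any fading known to the receiver is counted as part of $Y$. There are two further states $S,\tilde S\in\{\pm1\}$, also known to the receiver. We have $\mathbb E S=\theta\in(0,1)$, and the target state $\tilde S$ is uniform.

Transmitter 1 has no feedback. Transmitter 2 observes a cross-talk term and a target return,
$$Z=X_1S,\qquad \tilde Z=\tilde S\tilde N,\qquad \Pr(\tilde N=-1\mid X=x)=c(x)\le\tfrac12 .$$
The variables $Y,S,\tilde S$ and the sign $\tilde N$ are independent given $X$. Transmitter 2 estimates $\tilde S^n$ under Hamming distortion. Let $C(D)$ be the supremum of sum rates achievable at distortion $D$, and expand
$$c(x)=D_0-c_1x_1-c_2x_2-c_{12}x_1x_2 .$$

Let $Q>0$ be the law of $Y$ under uniform inputs. Let $t_1,t_2,t_{12}$ be the corresponding conditional means of $X_1,X_2,X_1X_2$ given $Y$. Then
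$$W(y|x)=Q(y)\big(1+x_1t_1(y)+x_2t_2(y)+x_1x_2t_{12}(y)\big).\tag{1}$$
Put $\alpha=\mathbb E_Qt_1^2$, $\alpha_2=\mathbb E_Qt_2^2$ and $\alpha_{12}=\mathbb E_Qt_{12}^2$. Throughout the one-sided model we assume:

- **Sign symmetry.** The group $\{\pm1\}^2$ acts on the output alphabet, and $W(\sigma y|\sigma x)=W(y|x)$.
- **Full rank.** $\alpha,\alpha_2,\alpha_{12}>0$. We also assume $\alpha<1$.

By symmetry, $1,t_1,t_2,t_{12}$ are orthogonal in $L^2(Q)$, so $P\mapsto PW$ is injective. Also, neither $H(W_x)$ nor $C_0=\mathsf D(W_x\|Q)$ depends on $x$. The mutual information $I(X_1X_2;Y)$ under an input law $P$ is therefore
$$I(P)=C_0-\mathsf D(PW\|Q).\tag{2}$$
Its unique maximizer is the uniform law, which has distortion $D_0$.

The tradeoffs with no cooperation and with full cooperation are
$$C_{\rm nc}(D)=\max_{X_1-T-X_2,\ \mathbb Ec\le D}I(X_1X_2;Y|T),\qquad C_{\rm fc}(D)=\max_{\mathbb E_Pc\le D}I(P).$$
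Time sharing and the cut-set bound give $C_{\rm nc}\le C\le C_{\rm fc}$.

**Theorem 1.** *In the one-sided model, let $c_{12}\neq0$ and $(c_1,c_2)\ne(0,0)$. Put $D=D_0-\varepsilon$ with $\varepsilon\downarrow0$. Then $C_{\rm fc}(D)-C_{\rm nc}(D)=\Theta(\varepsilon^2)$, and the following hold.*

*(a) If $\theta<\alpha$, then $C(D)=C_{\rm nc}(D)$ for all sufficiently small $\varepsilon$.*

*(b) If $\alpha<\theta<\sqrt\alpha$, then*
$$C(D)-C_{\rm nc}(D)=\varepsilon^{\omega+o(1)},\qquad \omega=\frac{\log\alpha}{\log(\alpha/\theta)}\in(2,\infty).$$

*(c) If $\theta>\sqrt\alpha$, then $C(D)=C_{\rm fc}(D)$ for all sufficiently small $\varepsilon$.*

Suppose instead that sensing depends only on whether the two signals add constructively. Then the fractional power is the leading term of the tradeoff.

**Theorem 2.** *In the one-sided model, let $c_1=c_2=0$ and $c_{12}\ne0$, and put $\nu=\log\alpha/\log\theta$. As $\varepsilon\downarrow0$,*
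$$C_0-C(D_0-\varepsilon)=\begin{cases}\Theta(\varepsilon),&\theta<\alpha,\\ \varepsilon^{\nu+o(1)},&\alpha\le\theta\le\sqrt\alpha,\\ \Theta(\varepsilon^2),&\theta>\sqrt\alpha.\end{cases}$$
*In the last case $C=C_{\rm fc}$ for all sufficiently small $\varepsilon$.*

**Remark 1.** The inner bound of [1] gives no gain over $C_{\rm nc}$ when $\theta\le\sqrt\alpha$ (Section IV-B). It therefore misses the whole middle phase.

### B. Two-sided echoes

Now take the general model of [1], with state $S=(S_1,S_2)$, echoes $Z_1,Z_2$ and distortion functions $d_1,d_2$. Put $O=(Y,S)$, and let $W$ denote the channel from $X$ to $O$. Fix estimators $\psi_k(x_k,z_k)$ and weights $\mu_k\ge0$, and put
$$c(x)=\sum_k\mu_k\,\mathbb E[d_k(S_k,\psi_k(X_k,Z_k))\mid X=x].$$
Let $\pi=\pi_1\times\pi_2$ maximize $I(X_1X_2;Y|S)-\mathbb Ec$ over product laws, and let $L^*$ be the maximum. This is the best value for these estimators when the encoders ignore the echoes.

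**Theorem 3.** *Suppose that $Z_1,Z_2$ are functions of $(X_1,X_2,O)$, and that $g(x)=\mathsf D(W_x\|\pi W)-c(x)$ is not constant on the support of $\pi$. Suppose that, under $\pi$, some real functions $f_k=f_k(X_k,Z_k)$ satisfy*
$$\mathbb E[f_1f_2]>\big\|\mathbb E[f_1|O]\big\|_2\,\big\|\mathbb E[f_2|O]\big\|_2.\tag{3}$$
*Then some achievable tuple has $R_1+R_2-\mu_1D_1-\mu_2D_2>L^*$.*

**Remark 2.** In the one-sided model with uniform inputs, take $f_1=X_1$ and $f_2=Z$. Then (3) reads $\theta>\alpha$, which is the sharp threshold of Theorem 1. We prove no converse for two-sided echoes. We also leave open whether the exact equalities in Theorem 1 hold at the thresholds themselves.

## III. Converse

We work in the one-sided model until Section IV-C. The letter $K$ denotes positive constants that may change from line to line. They do not depend on the blocklength or the code, nor on $a$, $\rho$ or $\varepsilon$ when these are small.

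A *strategy* of length $n$ is a pair of encoders driven by independent finite random variables $M_1,M_2$, which need not be uniform. Let $\bar P$ be its time-averaged input law, and put $O_i=(Y_i,S_i)$. For $a=(a_1,a_2)\in(-1,1)^2$, let $\pi_a$ be the product law with means $a$, and let $Q_a=\pi_aW$. Define
$$\rho_a=\mathbb E_{\bar P}[(X_1-a_1)(X_2-a_2)],\qquad \delta_a=\tfrac1n\mathsf D\big(O^n\,\|\,(Q_a\times P_S)^n\big).$$
The *rate* of the strategy is
$$\mathcal R=\tfrac1nH(O^n)-H(S)-H(W_x)=\mathbb E_{\bar P}\mathsf D(W_X\|Q_a)-\delta_a.\tag{4}$$

**Lemma 1.** *If a sum rate $R$ is achievable at distortion $D$, then there are strategies with $\mathcal R\ge R-o(1)$ and $\mathbb E_{\bar P}c\le D+o(1)$. Conversely, every strategy that ignores $\tilde Z$ satisfies $C(\mathbb E_{\bar P}c)\ge\mathcal R$.*

The problem is thus to find how much correlation $\rho_a$ a given divergence $\delta_a$ allows.

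**Proposition 1.** *Let $\beta=1$ if $\theta<\alpha$. If $\alpha\le\theta<\sqrt\alpha$, let $0<\beta<1/\nu$. Then for all sufficiently small $|a|$ and every strategy,*
$$|\rho_a|\le K\delta_a^{\beta}.$$

### A. Comparison of channels

Let $\mathsf U,\mathsf V$ be channels with the same input alphabet, and let $P^\circ$ be a positive reference law. Write $\mathsf V\prec\mathsf U$ at $P^\circ$ if there is an $\eta>0$ such that
$$\mathsf D(P\mathsf V\|P^\circ\mathsf V)\le(1-\eta)\,\mathsf D(P\mathsf U\|P^\circ\mathsf U)\quad\text{for all }P.$$
This is a fixed-reference form of the less noisy order [15]. Part (a) of the next lemma is its usual tensorization.

**Lemma 2.** *Let $\mathsf V\prec\mathsf U$ at $P^\circ$, with $P^\circ\mathsf U$ and $P^\circ\mathsf V$ positive.*

*(a) Every law $P$ on $n$ inputs satisfies $\mathsf D(P\mathsf V^n\|(P^\circ\mathsf V)^n)\le\mathsf D(P\mathsf U^n\|(P^\circ\mathsf U)^n)$.*

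*(b) If $P\mapsto P\mathsf U$ is injective, then the relation persists, with a common $\eta$, under small changes of $\mathsf V$ and $P^\circ$.*

We also need the comparison when the weaker channel is only approximately memoryless.

**Lemma 3.** *In the setting of Lemma 2, let all entries of $\mathsf V$ be at least $v>0$. Let $F-Z^n-A^n$ be any Markov chain, and pass $Z^n$ independently through $\mathsf U^n$ to get $B^n$. Then*
$$\mathsf D\big(A^n|F\,\|\,(P^\circ\mathsf V)^n\big)\le\mathsf D\big(B^n|F\,\|\,(P^\circ\mathsf U)^n\big)+\Big(1+\frac1{\eta v^2}\Big)\mathsf D\big(A^n|Z^n\,\|\,\mathsf V^n\big).$$

Because the receiver knows $S$, it sees both ends $X_1$ and $Z$ of the echo channel equally well. The next lemma makes this precise.

**Lemma 4.** *Let $0<s<\sqrt\alpha$. There is a $\lambda\in(0,1)$ such that, for small $|a|$, each of the channels*
$$(X_1,X_2,S)\mapsto X_1N_s,\qquad (X_1,X_2,S)\mapsto(ZN_s,\,X_2N_\lambda)$$
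*is $\prec$ the channel $(X_1,X_2,S)\mapsto O$ at $\pi_a\times P_S$.*

The four lemmas are proved in Appendix A. Since $Y$ is not fed back, $O^n$ is the output of a memoryless channel with input $(X_1^n,X_2^n,S^n)$. Lemmas 2(a) and 4 therefore give, for every strategy,
$$\mathsf D(X_1^nN_s^n\,\|\,\mathrm{ref})\le n\delta_a,\qquad \mathsf D\big((Z^nN_s^n,X_2^nN_\lambda^n)\,\|\,\mathrm{ref}\big)\le n\delta_a.\tag{5}$$
Here "ref" is the law that the same variables have under i.i.d. inputs $\pi_a$.

### B. Proof of Proposition 1

Write $\delta=\delta_a$. Choose $s\in(\theta,\sqrt\alpha)$ and integers $\ell\ge k\ge1$ such that $r=(\theta/s)^{1/k}$ satisfies $r^\ell<s$. We show that
$$|\rho_a|\le K\delta^{(1+k/\ell)/2}.\tag{6}$$

*a) Splitting the echo channel.* Write each $S_i$ as a product of independent signs, one with mean $s$ and $k$ with mean $r$. Applying the factors in turn gives sequences
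$$J_k=X_1^nN_s^n,\qquad J_{j-1}=J_jN_r^n,\qquad J_0=Z^n.$$
We call $j$ the *level* of $J_j$. Transmitter 1 has no feedback, and $\tilde Z^n$ is independent of the messages and of these factors. Hence
$$X_1^n-J_k-\cdots-J_0-X_2^n$$
is a Markov chain. By (5) and data processing,
$$\mathsf D(J_j\,\|\,\mathrm{ref})\le n\delta,\qquad 0\le j\le k.\tag{7}$$

Let $J_k^{i-1}$ be the first $i-1$ symbols of $J_k$. Put
$$m_{1i}=\mathbb E[X_{1i}|J_k^{i-1}]-a_1,\qquad m_{2i}=\mathbb E[X_{2i}|J_k]-a_2.$$
The input $X_{2i}$ is a function of $J_k^{i-1}$ and of randomness independent of $(X_1^n,J_k)$. So $m_{2i}$ depends only on $J_k^{i-1}$, and $\rho_a=\frac1n\sum_i\mathbb E[m_{1i}m_{2i}]$. The chain rule, Pinsker's inequality and (7) give $\frac1n\sum_i\mathbb Em_{1i}^2\le2\delta/s^2$.

Define the vector $f=(X_{2i}-a_2)_{i\le n}/(2\sqrt n)$, whose Euclidean norm is at most 1. Put $G_j=\mathbb E\,|\mathbb E[f|J_j]|^2$ and $G=G_k$. By Cauchy–Schwarz,
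$$|\rho_a|\le\sqrt{8\delta G}/s.\tag{8}$$
It remains to bound $G$, and we may assume $G>0$.

*b) Moving back and forth.* Let $j\ge1$ be the least index with $G_j\ge G^{j/k}$. Then $j\le k$ and $G_{j-1}\le G^{(j-1)/k}$, so $G_j/G_{j-1}\ge G^{1/k}$.

Build a Markov chain $X_2^n-A_0-A_1-\cdots-A_\ell$ with $A_0=Z^n$ that visits the levels
$$0,\ 1,\ \ldots,\ j-1,\ j,\ j-1,\ j,\ \ldots$$
Each move is drawn from the true conditional law of the next level given the current one. Thus each consecutive pair $(A_l,A_{l+1})$ has the law of the corresponding pair of $J$'s.

Let $f_l(\cdot)=\mathbb E[f|A_l=\cdot]$ and $h_l=\mathbb E|f_l(A_l)|^2$. Then $h_l=G_l$ for $l\le j$. For $l\ge j-1$, let $\Pi$ be the conditional expectation operator from the level of $A_l$ to the level of $A_{l+1}$. The Markov property gives $f_{l+1}=\Pi f_l$ and $f_{l+2}=\Pi^*f_{l+1}$. Therefore
$$h_{l+1}=\langle f_l,\Pi^*\Pi f_l\rangle=\langle f_l,f_{l+2}\rangle\le\sqrt{h_lh_{l+2}}.$$
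The ratios $h_{l+1}/h_l$ are thus nondecreasing for $l\ge j-1$, and the first of them is at least $G^{1/k}$. We conclude that
$$h_\ell\ge G^{\ell/k}.\tag{9}$$

*c) The chain is nearly memoryless.* Under i.i.d. inputs $\pi_a$, the same $\ell$ moves form a memoryless channel $\mathsf V_a^n$. A downward move is exactly $\mathsf B_r^n$ under either law. For an upward move to level $j'$, the conditional divergence between the true and the reference kernels is at most
$$\mathsf D\big((J_{j'},J_{j'-1})\,\|\,\mathrm{ref}\big)=\mathsf D(J_{j'}\,\|\,\mathrm{ref})\le n\delta.$$
The chain rule and data processing now give
$$\mathsf D(A_\ell|Z^n\,\|\,\mathsf V_a^n)\le\ell n\delta.\tag{10}$$

*d) Comparison with the receiver.* We have $\mathsf V_0=\mathsf B_{r^\ell}$. Since $r^\ell<s$, inequality (15) in Appendix A shows that $\mathsf V_0\prec\mathsf B_s$ at the uniform law. By Lemma 2(b), $\mathsf V_a\prec\mathsf B_s$ at the reference law of $Z$, uniformly for small $|a|$. The entries of $\mathsf V_a$ stay bounded away from zero.

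Apply Lemma 3 with $F=X_2^nN_\lambda^n$, and add $\mathsf D(F\|\mathrm{ref})$ to both sides. Let $p_F$ be the reference law of $F_i$. The resulting left side is at least $\mathsf D(F|A_\ell\,\|\,p_F^n)$, and the right side is bounded by (5) and (10). Hence
$$Kn\delta\ \ge\ \mathsf D(F|A_\ell\,\|\,p_F^n)\ \ge\ \sum_i\mathsf D(F_i|A_\ell\,\|\,p_F)\ \ge\ 2\lambda^2nh_\ell,$$
where the last step is Pinsker's inequality. With (9) we get $G\le(K\delta)^{k/\ell}$, and (8) yields (6).

*e) Choice of parameters.* If $\theta<\alpha$, take $s\in(\sqrt\theta,\sqrt\alpha)$ and $k=\ell=1$. Otherwise take
$$\ell=\big\lfloor k\log s/\log(\theta/s)\big\rfloor+1,$$
which exceeds $k$ because $\theta/s>s$. As $k\to\infty$, the exponent in (6) tends to $\log\theta/\log s^2$. This tends to $1/\nu$ as $s\uparrow\sqrt\alpha$. Since $|\rho_a|\le4$, a bound with one exponent implies a bound with every smaller one. ∎

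## IV. Achievability

### A. Random parity polynomials

A parity of $m$ symbols of $X_1$ has correlation $\theta^m$ with the same parity of $Z$. The receiver's estimate of either parity has mean square $\alpha^m$. This suggests that correlation $\theta^m$ costs divergence $\alpha^m$. A single parity does not attain this, because the receiver knows $S$ and hence the product of the two parities. We therefore superpose many parities with random weights, as in the spin-glass view of codes [16].

**Proposition 2.** *Let $\alpha<\theta\le\sqrt\alpha$ and $1<\nu'<\nu$. For every input law $P$ sufficiently close to uniform, with covariance $\rho$,*
$$C(\mathbb E_Pc)\ge I(P)-K|\rho|^{\nu'}.$$

*Proof.* Let $a$ be the mean vector of $P$. We may assume $\rho\ne0$. Define $\eta>0$ by $\alpha+\eta=\theta^{\nu'}$. We construct a random strategy of length $2L$ with parameters $m\ge1$ and $\tau\le\frac12$.

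*a) Generation.* For $i=1,\ldots,L$ and $x\in\{\pm1\}^L$, let
$$\Gamma_i(x)=L^{-m/2}\sum_{j_1,\ldots,j_m=1}^L\xi_{i,j_1,\ldots,j_m}\,x_{j_1}\cdots x_{j_m},$$
with independent standard Gaussian coefficients $\xi$. Then $\mathbb E[\Gamma_i(x)\Gamma_i(x')]=\langle x,x'\rangle^m$, where $\langle x,x'\rangle=\frac1L\sum_jx_jx_j'$.

*b) Encoding.* The first $L$ input pairs are i.i.d. $\pi_a$. Put $x=X_1^L$ and $z=Z^L$. In slot $L+i$, the transmitters send signs with means $a_1+u_i$ and $a_2+v_i$, where
$$u_i=\tau\sin\Gamma_i(x),\qquad v_i=\operatorname{sgn}(\rho)\,\tau\sin\Gamma_i(z).$$
All of these signs are drawn independently given $(x,z)$.

*c) Input law.* Standard jointly Gaussian variables with covariance $q$ satisfy
$$\mathbb E[\sin\Gamma\sin\Gamma']=e^{-1}\sinh q.\tag{11}$$
Let $\bar S=\frac1L\sum_{j\le L}S_j$. Averaged over $\xi$, the law $\bar P$ has means $a$ and covariance
$$\operatorname{sgn}(\rho)\,\frac{\tau^2}{2e}\,\mathbb E\sinh(\bar S^m).\tag{12}$$

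*d) Divergence.* Only the outputs $Y'=(Y_{L+1},\ldots,Y_{2L})$ deviate from the reference law. By Jensen's inequality,
$$2L\,\mathbb E_\xi\delta_a=\mathbb E_\xi\,\mathsf D(Y'|O^L\,\|\,Q_a^L)\le\log\mathbb E\sum_{y'}\frac{P(y'|O^L)^2}{Q_a^L(y')}.\tag{13}$$

Let $x'$ be a conditionally independent copy of $x$ given $O^L$. Put $z'=x'S^L$, and define $u_i',v_i'$ from $(x',z')$. Given $(x,z)$, the output in slot $L+i$ has law
$$Q_a\,(1+u_ie_1+v_ie_2+u_iv_ie_{12}),$$
where $e_1,e_2,e_{12}$ are uniformly bounded functions of $y$ with zero mean under $Q_a$. The polynomials $\Gamma_i$ are independent of each other and of $(x,x',S^L)$. So the right side of (13) equals $\log\mathbb E\,\Phi^L$, where
$$\Phi=1+\mathbb E_\xi\mathbb E_{Q_a}\big[(u_1e_1+v_1e_2+u_1v_1e_{12})(u_1'e_1+v_1'e_2+u_1'v_1'e_{12})\big]\ge0.$$

Put $q_1=\langle x,x'\rangle=\langle z,z'\rangle$, $q_2=\langle x,z'\rangle=\langle z,x'\rangle$ and $q_3=\bar S$. The terms of $\Phi$ with two sines are given by (11) with covariance $q_1^m$ or $q_2^m$. The terms with three sines vanish under the symmetry $\xi\mapsto-\xi$. Expanding the sines into exponentials shows that the product of all four has mean
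$$\frac1{2e^2}\Big(\prod_{j=1}^3\cosh(2q_j^m)-\prod_{j=1}^3\sinh(2q_j^m)-1\Big)=O\big(q_1^{2m}+q_2^{2m}+q_3^{2m}\big).$$
Hence, for a constant $K_1$ that depends only on $W$,
$$\Phi\le1+K_1\tau^2\max\{|q_1|,|q_2|,q_3^2\}^m.$$

Each $q_j$ is an average of $L$ i.i.d. signs. As $a\to0$, the three means tend to $\alpha$, $\theta\alpha$ and $\theta$, and we have $\theta^2\le\alpha$. For small $|a|$, Hoeffding's inequality shows that the maximum exceeds $\alpha+\eta$ with probability at most $6e^{-L\eta^2/8}$. Fix $\tau_0\in(0,\frac12]$ with $K_1\tau_0^2\le\eta^2/8$. For $\tau\le\tau_0$ we obtain
$$\mathbb E\,\Phi^L\le\exp\big(K_1\tau_0^2L(\alpha+\eta)^m\big)+6.$$
It follows that $\mathbb E_\xi\delta_a\le K\theta^{m\nu'}+O(1/L)$, with $K$ independent of $m$.

*e) Rate and distortion.* Let $m$ be the largest integer with $\tau_0^2\theta^m/(4e)\ge|\rho|$. Then $m\ge1$ for small $|\rho|$, and $\theta^m\le K|\rho|$. As $L\to\infty$, we have $\mathbb E\sinh(\bar S^m)\to\sinh\theta^m\ge\theta^m$. So for large $L$, some $\tau\le\tau_0$ makes (12) equal to $\rho$, and then $\mathbb E_\xi\bar P=P$.

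The function $C$ is concave by time sharing. Lemma 1 and (4) give
$$C(\mathbb E_Pc)\ge\mathbb E_P\mathsf D(W_X\|Q_a)-\mathbb E_\xi\delta_a\ge I(P)-K|\rho|^{\nu'}-O(1/L).$$
Let $L\to\infty$. ∎

### B. Strong echoes

In our model, [1, Theorem 2] with $V_2$ constant states the following. If $(V,X_1)-U-X_2$ and $\mathbb Ec\le D$, then all rate pairs with
$$R_1\le I(X_1;Y|X_2VU)+I(V;Z|U),\qquad R_2\le I(X_2;Y|X_1U),$$
$$R_1+R_2\le\min\{I(X_1X_2;Y),\ I(X_1X_2;Y|VU)+I(V;Z|U)\}\tag{14}$$
are achievable at distortion $D$. The inputs are independent given $(V,U)$, so the two individual bounds add up to at least the second term in (14). The sum rate (14) is therefore achievable.

**Proposition 3.** *If $\theta>\sqrt\alpha$, then $C(\mathbb E_Pc)\ge I(P)$ for all $P$ sufficiently close to uniform.*

*Proof.* Let $P$ have means $a$ and covariance $\rho$. Take a uniform sign $U$. Given $U$, let the inputs be independent with means
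$$a_1+U\sqrt{|\rho|}\quad\text{and}\quad a_2+U\operatorname{sgn}(\rho)\sqrt{|\rho|}.$$
Their joint law is $P$. Put $V=X_1N_v$.

For uniform $P$, the second term in (14) exceeds the first by
$$I(V;Z)-I(V;Y)=\tfrac12v^2(\theta^2-\alpha)+O(v^4).$$
Fix a small $v>0$ that makes this positive. By continuity, the minimum in (14) is $I(P)$ for all nearby $P$. ∎

To verify Remark 1, let $\theta\le\sqrt\alpha$. By randomizing the sign of $X_2$ through the group action, the receiver can simulate the channel $Q(1+x_1t_1)$. As a function of the input mean $b$, the mutual information of this channel has second derivative
$$-\mathbb E_Q\frac{t_1^2}{1-b^2t_1^2}\le-\frac{\alpha}{1-b^2\alpha}\le-\frac{\theta^2}{1-b^2\theta^2}.$$
The right side is the second derivative of $I(X_1;Z)$. The difference of the two informations is thus concave, which gives $I(V;Z|U)\le I(V;Y|U)$. Hence (14) is at most $I(X_1X_2;Y|U)\le C_{\rm nc}(D)$. A nonconstant $V_2$ can only decrease the second term of (14).

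### C. Proof of Theorem 3

Restrict the inputs to the support of $\pi$. Optimality of $\pi$ gives $\mathbb E[g\,u(X_1)]=\mathbb E[g\,v(X_2)]=0$ for all zero-mean $u$ and $v$. Since $g$ is not constant, we can choose such $u,v$ with $\gamma=\mathbb E[guv]>0$. By (3), there are numbers $b_k>\|\mathbb E[f_k|O]\|_2$ with
$$\kappa=\mathbb E[f_1f_2]/(b_1b_2)>1.$$

Use blocks of $m+1$ symbols, of which the first $m$ are i.i.d. $\pi$. Transmitter $k$ computes
$$F_k=b_k^{-m}\prod_{j\le m}f_k(X_{kj},Z_{kj}).$$
Then $\mathbb E[F_1F_2]=\kappa^m$ and $\|\mathbb E[F_k|O^m]\|_2\le1$. For small $\tau$, the last inputs are drawn from $\pi_1(1+\tau F_1u)$ and $\pi_2(1+\tau F_2v)$.

Regard the private random choices $M_1,M_2$ in a block as the inputs of a MAC without feedback. By the assumption on the echoes, $(M_1,M_2,O^{i-1})$ determines $X_i$. The MAC coding theorem [17] therefore achieves the sum rate $H(O^{m+1})-\sum_iH(O_i|X_i)$ per block. Subtracting the weighted distortion of the block leaves
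$$(m+1)L^*+\gamma\tau^2\kappa^m-\mathsf D(O_{m+1}|O^m\,\|\,\pi W).$$

Given $O^m$, the law of the last input pair is
$$\pi\big(1+\tau\mathbb E[F_1|O^m]\,u+\tau\mathbb E[F_2|O^m]\,v+\tau^2\mathbb E[F_1F_2|O^m]\,uv\big).$$
By data processing and $\mathsf D\le\chi^2$, the divergence term is at most $\tau^2(\mathbb Eu^2+\mathbb Ev^2)+O(\tau^4)$ for fixed $m$. Choose $m$ with $\gamma\kappa^m>\mathbb Eu^2+\mathbb Ev^2$, and then choose $\tau$ small. ∎

## V. Examples

### A. Adder channel with random signs

Let $Y=(H_1,H_2,H_1X_1+H_2X_2)$, where $H_1,H_2$ are independent uniform signs. This channel is sign-symmetric, with $\alpha=\alpha_2=\frac12$ and $\alpha_{12}=1$. Let $p=(1-\theta)/2$ be the crossover probability of the echo. Near $D_0$, Theorem 1 gives three phases.

| Echo crossover | Sum capacity |
|---|---|
| $p>1/4$ | $C=C_{\rm nc}$ |
| $(2-\sqrt2)/4<p<1/4$ | $C_{\rm nc}<C<C_{\rm fc}$ |
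| $p<(2-\sqrt2)/4\approx0.146$ | $C=C_{\rm fc}$ |

For $p=0.2$, the exponents are $\omega\approx3.80$ in Theorem 1 and $\nu\approx1.36$ in Theorem 2.

### B. Binary erasure MAC with binary states

The example of [1] has $X_k,S_k\in\{0,1\}$ and $Z_1=Z_2=Y=S_1X_1+S_2X_2$. The states are i.i.d. Bernoulli($p_s$). Put $\bar p_s=1-p_s$. Without feedback, uniform inputs are optimal, and the sum capacity is $2p_s\bar p_s+\frac32p_s^2$ bits.

**Corollary 1.** *Without distortion constraints, output feedback strictly increases the sum capacity of this channel for every $p_s\in(0,1]$.*

*Proof.* Apply Theorem 3 with $\mu_1=\mu_2=0$ and uniform $\pi$. In bits,
$$g(x)=2p_s\bar p_s+p_s^2\big(1+\mathbf 1\{x_1=x_2\}\big),$$
which is not constant. Let $w(1)=1$ and $w(0)=-(1+2\bar p_s)$, and put
$$f_1=w(X_1)\mathbf 1\{Y=1\},\qquad f_2=-w(X_2)\mathbf 1\{Y=1\}.$$

The input pairs $(1,0)$, $(0,1)$ and $(1,1)$ occur together with $Y=1$ with probabilities $p_s/4$, $p_s/4$ and $p_s\bar p_s/2$. Hence
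$$\mathbb E[f_1f_2]=\tfrac12p_s(1+\bar p_s).$$

The conditional mean $\mathbb E[f_1|O]$ equals 1 on the event $\{S=(1,0),Y=1\}$, which has probability $p_s\bar p_s/2$. It equals $-\bar p_s$ on $\{S_2=1,Y=1\}$, which has probability $p_s/2$, and it vanishes elsewhere. By symmetry between the users,
$$\|\mathbb E[f_1|O]\|_2\,\|\mathbb E[f_2|O]\|_2=\tfrac12p_s\bar p_s(1+\bar p_s).$$
Since $\bar p_s<1$, condition (3) holds. ∎

## Appendix A: Proofs of the Lemmas

*Proof of Lemma 1.* By Fano's inequality,
$$nR-o(n)\le H(O^n\tilde S^n)-H(O^n\tilde S^n|M_1M_2).$$
The first entropy is at most $H(O^n)+n\log2$. Expand the second by the chain rule and condition its $i$th term on $X_i$. This bounds it below by $n(H(W_x)+H(S)+\log2)$. So $R\le\mathcal R+o(1)$.

We may generate $\tilde Z_i$ as an independent uniform sign and then set $\tilde S_i=\tilde Z_i\tilde N_i$. Given both messages and all echoes, $\tilde S_i$ differs from $\tilde Z_i$ with probability $c(X_i)\le\frac12$. Thus $\tilde Z_i$ is an optimal estimate, and its average distortion is $\mathbb E_{\bar P}c$.

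If the strategy ignores $\tilde Z$, then $(M_1,M_2,S^{i-1})$ determines $X_i$, and $I(M_1M_2;O^n)=n\mathcal R$. Apply the MAC coding theorem with i.i.d. codebooks to the channel $(M_1,M_2)\mapsto O^n$. The distortion constraint follows from the law of large numbers. ∎

*Proof of Lemma 2.* For any $A^n,B^n,F$, put $T_i=(F,A^{i-1},B_{i+1}^n)$. Telescoping $H(A^iB_{i+1}^n|F)$ gives Csiszár's identity [17] in the form
$$\mathsf D(A^n|F\,\|\,p^n)-\mathsf D(B^n|F\,\|\,q^n)=\sum_i\big[\mathsf D(A_i|T_i\,\|\,p)-\mathsf D(B_i|T_i\,\|\,q)\big].\tag{$*$}$$

For (a), let $F$ be constant, and generate $A^n$ and $B^n$ independently from the input through $\mathsf V^n$ and $\mathsf U^n$. Given $T_i$, the symbols $A_i$ and $B_i$ are outputs of $\mathsf V$ and $\mathsf U$ for the same input law. With $p=P^\circ\mathsf V$ and $q=P^\circ\mathsf U$, every summand is therefore nonpositive.

For (b), suppose that $(\mathsf V_j,P_j^\circ)\to(\mathsf V,P^\circ)$, and that $P_j$ violates the inequality with factor $1-\eta/2$. Pass to a subsequence with $P_j\to P$. If $P\ne P^\circ$, continuity and injectivity contradict the hypothesis.

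If $P=P^\circ$, pass to a further subsequence on which the normalized differences $P_j-P_j^\circ$ converge to some $h\ne0$. A second-order expansion gives
$$\sum\frac{(h\mathsf V)^2}{P^\circ\mathsf V}\ge\Big(1-\frac\eta2\Big)\sum\frac{(h\mathsf U)^2}{P^\circ\mathsf U}>0.$$
This contradicts the hypothesis at $P^\circ+th$ for small $t$. ∎

*Proof of Lemma 3.* Define $T_i$ as above, and put $d_i=\mathsf D(A_i|Z_iT_i\,\|\,\mathsf V)$. Convexity and the Markov chain $(F,B^n)-Z^n-A^n$ give $d_i\le\mathsf D(A_i|Z^nA^{i-1}\,\|\,\mathsf V)$. Hence $\sum_id_i\le\mathsf D(A^n|Z^n\,\|\,\mathsf V^n)$.

Fix a value of $T_i$. Let $P$ and $p$ be the conditional laws of $Z_i$ and $A_i$, and put $p_0=P\mathsf V$ and $p^\circ=P^\circ\mathsf V$. Then
$$\mathsf D(p\|p^\circ)=\mathsf D(p\|p_0)+\mathsf D(p_0\|p^\circ)+\sum(p-p_0)\log\frac{p_0}{p^\circ}.$$
Since $p_0,p^\circ\ge v$, the last term is at most $\|p-p_0\|_1\|p_0-p^\circ\|_1/v$. By Pinsker's inequality, this is at most
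$$\eta\,\mathsf D(p_0\|p^\circ)+\frac{\mathsf D(p\|p_0)}{\eta v^2}.$$
Moreover, $(1+\eta)\mathsf D(p_0\|p^\circ)\le\mathsf D(P\mathsf U\|P^\circ\mathsf U)$. By data processing, the average of $\mathsf D(p\|p_0)$ over $T_i$ is at most $d_i$. Substituting these bounds into $(*)$ proves the lemma. ∎

*Proof of Lemma 4.* By Lemma 2(b), it suffices to treat $a=0$. The divergence of a sign with mean $b$ from a uniform sign is
$$\phi(b)=\sum_{j\ge1}\frac{b^{2j}}{2j(2j-1)}.$$
This function is convex in $b^2$, and it satisfies
$$\phi(b)\le b^2,\qquad \phi(tb)\le t^2\phi(b)\quad(0\le t\le1).\tag{15}$$

Let $P$ be any law of $(X_1,X_2,S)$. Put $P^\circ=\pi_0\times P_S$ and $d=\mathsf D(O\,\|\,Q\times P_S)$. Injectivity and Pinsker's inequality give $\|P-P^\circ\|_1^2\le Kd$.

Apply to $Y$ the group element $(1,N_0)$ or $(S,N_0)$. The result has law $Q(1+bt_1)$, with $b=\mathbb E_PX_1$ or $b=\mathbb E_PZ$, respectively. Under $P^\circ$ it has law $Q$. Data processing, the symmetry of $t_1$, Jensen's inequality and (15) give
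$$d\ge\mathbb E_Q\phi(bt_1)\ge\phi(b\sqrt\alpha)\ge\frac\alpha{s^2}\,\phi(sb).$$
The middle step expresses the known extremality of the binary symmetric channel for a given $\chi^2$-information; see [18]. The choice $b=\mathbb E_PX_1$ proves the claim for the first channel.

For the second channel, the output divergence is
$$\phi(s\,\mathbb E_PZ)+\mathbb E\,\phi\big(\lambda\,\mathbb E_P[X_2|ZN_s]\big).$$
We have $|\mathbb E_P[X_2|ZN_s]|\le2\|P-P^\circ\|_1/(1-s)$. So the divergence is at most $(s^2/\alpha+K\lambda^2)\,d$, and the factor is below 1 for small $\lambda$. ∎

## Appendix B: Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Let $a$ maximize $I(\pi_a)$ subject to $\mathbb E_{\pi_a}c=D$. Since $(c_1,c_2)\neq(0,0)$, there is a feasible point of norm $O(\varepsilon)$. By (1) and (2),
$$C_0-I(\pi_a)\ge|a|^2/K,\qquad C_0-I(\pi_a)=\tfrac12(\alpha a_1^2+\alpha_2a_2^2)+O(|a|^3).$$
Hence $|a|=O(\varepsilon)$. The constraint has a nonzero gradient there, so $a$ is a stationary point of $I(\pi_a)-\mu\mathbb E_{\pi_a}c$ for some $\mu$. The stationarity equations give
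$$\mu=\frac{\varepsilon}{c_1^2/\alpha+c_2^2/\alpha_2}+O(\varepsilon^2)>0.$$

Stationarity also removes the linear terms from the expansion
$$\mathsf D(W_x\|Q_a)-\mu c(x)=I(\pi_a)-\mu D+\gamma\,(x_1-a_1)(x_2-a_2).\tag{16}$$
By (1) and orthogonality,
$$\gamma=\mu c_{12}-\mathbb E_Q[t_{12}\log(Q_a/Q)]=\mu c_{12}+O(\varepsilon^2),$$
so $|\gamma|=\Theta(\varepsilon)$. Lemma 1, (4) and (16) now give
$$C(D)\le I(\pi_a)+\sup_{\text{strategies}}(\gamma\rho_a-\delta_a).\tag{17}$$

*Part (a).* Use Proposition 1 with $\beta=1$. The supremum in (17) is at most 0 once $K|\gamma|\le1$. So $C(D)=C_{\rm nc}(D)=I(\pi_a)$. Neither of the last two quantities depends on $\theta$, so $C_{\rm nc}(D)=I(\pi_a)$ for small $\varepsilon$ in all three cases.

*The full-cooperation gap.* Averaging (16) over any law $P$ gives
$$I(P)-\mu(\mathbb E_Pc-D)=I(\pi_a)+\gamma\,\mathbb E_P[(X_1-a_1)(X_2-a_2)]-\mathsf D(PW\|Q_a).$$
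Since $\mathsf D(PW\|Q_a)\ge\|P-\pi_a\|_1^2/K$, we get $C_{\rm fc}(D)\le I(\pi_a)+O(\gamma^2)$.

For small $\rho$, we can shift the means by $O(|\rho|)$ to obtain a law $P_\rho$ with covariance $\rho$ and $\mathbb E_{P_\rho}c=D$. The same identity gives
$$I(P_\rho)=I(\pi_a)+\gamma\rho+O(\rho^2).\tag{18}$$
Taking $\rho$ to be a small positive multiple of $\gamma$ shows that $C_{\rm fc}(D)-C_{\rm nc}(D)=\Theta(\varepsilon^2)$.

*Part (b).* For $0<\beta<1/\nu$, Proposition 1 and (17) give
$$C(D)-C_{\rm nc}(D)\le\sup_{\delta\ge0}\big(K|\gamma|\delta^\beta-\delta\big)=O\big(\varepsilon^{1/(1-\beta)}\big).$$
For $1<\nu'<\nu<2$, Proposition 2 and (18) give
$$C(D)-C_{\rm nc}(D)\ge\gamma\rho-K|\rho|^{\nu'}.$$
The choice $\rho=\operatorname{sgn}(\gamma)\big(|\gamma|/(2K)\big)^{1/(\nu'-1)}$ makes this $\Omega(\varepsilon^{\nu'/(\nu'-1)})$. As $\beta\uparrow1/\nu$ and $\nu'\uparrow\nu$, both exponents tend to $\nu/(\nu-1)=\omega$.

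*Part (c).* By (2), the maximizer in $C_{\rm fc}(D)$ tends to the uniform law as $\varepsilon\downarrow0$. Apply Proposition 3. ∎

*Proof of Theorem 2.* With $a=0$, every strategy has $\mathcal R=C_0-\delta_0$ and distortion $D_0-c_{12}\rho_0$. For $\theta<\sqrt\alpha$, Lemma 1 and Proposition 1 therefore give
$$C_0-C(D_0-\varepsilon)\ge\varepsilon^{1/\beta}/K$$
for every admissible $\beta$. For all $\theta$, (2) gives $C_0-C_{\rm fc}(D_0-\varepsilon)=\Theta(\varepsilon^2)$. These are the required lower bounds on the loss.

For the upper bounds, time sharing between uniform inputs and a constant input pair loses $O(\varepsilon)$. This settles $\theta\le\alpha$. For $\alpha<\theta\le\sqrt\alpha$, apply Proposition 2 to the law with zero means and covariance $\varepsilon/c_{12}$. The loss is $O(\varepsilon^{\nu'})$ for every $\nu'\in(1,\nu)$. For $\theta>\sqrt\alpha$, Proposition 3 gives $C=C_{\rm fc}$ as in part (c) above. ∎
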